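# LODE – Minimax Mean Embedding Estimation up to and beyond the Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for robust mean embedding estimators have two terms. One is driven by the norm of the covariance operator and the other by its trace. In the available bounds, both deteriorate as the fraction of outliers approaches or exceeds one half. We determine the minimax error in these regimes under a second moment assumption. If the outliers are independent of the inliers, as in Huber's model or in any mixture, the trace term need not deteriorate at all: it is that of an oracle who knows which points are the inliers. A polynomial-time estimator based on a log-determinant program attains this rate. For an inlier fraction $\alpha$ in $\mathbb R^d$, it lowers the sample size of list-decodable mean estimation from $O(d/\alpha)$ to $O(d+1/\alpha)$. If the outliers may depend on the inliers, we prove that the deterioration is unavoidable.

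## 1 Introduction

A kernel $K$ on a domain $\mathcal X$ represents a distribution $\mathbb P$ by its mean embedding $\mu_{\mathbb P}=\int K(\cdot,x)\,d\mathbb P(x)$, a point of a reproducing kernel Hilbert space (RKHS). The distance between two embeddings is the maximum mean discrepancy (MMD; Gretton et al., 2012). On $n$ clean samples, the empirical embedding has mean squared error $\operatorname{Tr}(\Sigma)/n$, where $\Sigma$ is the covariance operator of the features.

Lerasle et al. (2019) introduced MONK, a median-of-means estimator of $\mu_{\mathbb P}$. With $N$ samples, $Q<N/2$ blocks and at most $(1/2-\delta)Q$ outliers, their error bound is of order
$$\sqrt{\frac{\|\Sigma\|Q}{\delta N}}+\frac1\delta\sqrt{\frac{\operatorname{Tr}(\Sigma)}{N}}.\tag{1}$$
They left open whether this dependence on the contamination is optimal.

For a small fraction of outliers, the optimal rate is now known (Lugosi & Mendelson, 2021) and is attained efficiently (Depersin & Lecué, 2022). Near the breakdown point $1/2$, Chen et al. (2024) attain the optimal $\|\Sigma\|$ term in polynomial time, and Peng & Neykov (2026) study minimax rates for Gaussian inliers.

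When the inlier fraction $\alpha=n/N$ is at most $1/2$, one has to output a short list of candidates (Charikar et al., 2017). With enough data, the optimal error is then of order $\sqrt{\|\Sigma\|/\alpha}$ (Diakonikolas et al., 2018), and fast algorithms achieve it (Cherapanamjeri et al., 2020; Diakonikolas et al., 2021).

These list-decoding analyses go through the *empirical* covariance of the inliers. Even after trimming, its norm can be of order $\|\Sigma\|+\operatorname{Tr}(\Sigma)/n$. The factor $1/\alpha$ therefore multiplies the trace term too, and the sample size in $\mathbb R^d$ becomes $d/\alpha$. This matters for kernels, where $\operatorname{Tr}(\Sigma)/\|\Sigma\|$ can exceed the number of samples.

Our goal is to decide whether this inflation of the trace term is necessary. We show that it disappears for outliers that are independent of the inliers, and that it is necessary otherwise. Canonne et al. (2023) separated these two kinds of outliers for mean *testing*, and contrasted this with estimation, where the two are equally harmful at low contamination. To the best of our knowledge, ours is the first such separation in the minimax rates of mean estimation.

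Our construction borrows three tools:

- rank-one updates of a spectral barrier (Batson et al., 2012; Srivastava & Vershynin, 2013);
- reduction to a low-dimensional subspace followed by clustering (Diakonikolas et al., 2021);
- tournaments (Lugosi & Mendelson, 2019).

The main new step compares the optimal values of a concave program with and without the inliers.

Section 2 formulates the problem and Section 3 states the results. Section 4 describes the estimators and Section 5 gives two applications. The proofs are in the supplement.

## 2 Definitions & Problem Formulation

**Notations:** $[N]=\{1,\dots,N\}$. The letters $c,C$ denote positive universal constants that may change from line to line. $K$ is a continuous kernel on a separable topological space $\mathcal X$, its RKHS is $\mathcal H$, and $z_i=K(\cdot,x_i)$. For $y\in\mathcal H$, $y\otimes y$ is the operator $f\mapsto\langle y,f\rangle y$. The orthogonal projections onto a subspace $V$ and onto its complement are $\Pi_V$ and $\Pi_V^\perp$.

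Fix $0<\sigma^2\le\tau$. We consider all distributions $\mathbb P$ whose covariance operator satisfies
$$\|\Sigma_{\mathbb P}\|\le\sigma^2,\qquad \operatorname{Tr}(\Sigma_{\mathbb P})\le\tau .$$
We observe $x_1,\dots,x_N$. For an unknown set $G\subseteq[N]$ of size $n=\alpha N$, the *inliers* $(x_i)_{i\in G}$ are i.i.d. with law $\mathbb P$. The other points are *outliers*, and we distinguish two models.

- **Oblivious:** the outliers are independent of the inliers. They may depend on $\mathbb P$, on the estimator and on each other.
- **Adaptive:** the outliers may also depend on the inliers.

Huber's model and mixture models become oblivious once we condition on the labels. In both models, surplus inliers may be counted as outliers, so a lower bound on $n$ suffices. When $\alpha>1/2$ we write
$$\delta=\alpha-\tfrac12,\qquad m=2\delta N=n-(N-n).$$

An estimator knows $(n,\sigma^2,\tau)$, may use independent randomness, and returns a list $\mathcal L\subset\mathcal H$. Let $R_{\rm ob}(L)$ be the infimum of the radii $R$ for which some estimator with $|\mathcal L|\le L$ satisfies $\operatorname{dist}(\mu_{\mathbb P},\mathcal L)\le R$ with probability at least $3/4$ on every oblivious instance. Define $R_{\rm ad}(L)\ge R_{\rm ob}(L)$ in the same way for adaptive instances.

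Our **goal** is to determine $R_{\rm ob}$ and $R_{\rm ad}$, and to attain them in polynomial time.

## 3 Main Results

The first two theorems hold for every kernel. We call the estimator of Algorithm 1 LODE, after its log-determinant objective.

**Theorem 1 (Oracle trace term at every contamination level).** *Let $2\le n\le N$. LODE runs in polynomial time and returns at most $8/\alpha$ points. If the outliers are oblivious, then with probability at least $1-Ce^{-cn/\ln n}$,*
$$\operatorname{dist}(\mu_{\mathbb P},\mathcal L)\le C\sqrt{\frac{\sigma^2}{\alpha}+\frac{\tau}{n}} .$$

**Theorem 2 (Estimation up to the breakdown point).** *Let $\delta>0$. Algorithm 3 runs in polynomial time and returns one point $\hat\mu$. With probability at least $1-Ce^{-c\delta N}$,*
$$\|\hat\mu-\mu_{\mathbb P}\|\le C\frac{\sigma}{\sqrt\delta}+C\sqrt{\frac\tau N}\times\begin{cases}1&\text{for oblivious outliers,}\\ 1/\delta&\text{for adaptive outliers.}\end{cases}$$

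**Theorem 3 (Minimax rates).** *Let $K$ be the linear kernel on $\ell_2$.*

*(i) If $C/N\le\delta\le1/4$, then*
$$R_{\rm ob}(1)^2\asymp\frac{\sigma^2}{\delta}+\frac{\tau}{N},\qquad R_{\rm ad}(1)^2\asymp\frac{\sigma^2}{\delta}+\frac{\tau}{\delta^2N}.$$

*(ii) If $\alpha\le1/2$, $n\ge C$ and $16/\alpha\le L\le\kappa/\alpha$, then, with constants depending only on $\kappa$,*
$$R_{\rm ob}(L)^2\asymp\min\Big\{\tau,\frac{\sigma^2}{\alpha}+\frac{\tau}{\alpha N}\Big\},\qquad R_{\rm ad}(L)^2\asymp\min\Big\{\tau,\frac{\sigma^2}{\alpha}+\frac{\tau}{\alpha^2N}\Big\}.$$

*(iii) Let $q\ge8$ be a prime and $r\ge2$ an integer with $q^{r-1}\le\frac14\min\{n,1/\alpha\}$. If $L\le q^{r(r-1)/2}$ and $\lfloor\tau/\sigma^2\rfloor\ge\ln(40L^2)$, then $R_{\rm ad}(L)^2\ge c\,q\,\tau/n$.*

*The upper bounds in (i) and (ii) hold for every kernel and are attained in polynomial time.*

*Proof (sketch).* We assign weights to the points by maximizing their total weight minus a log-determinant penalty on their scatter operator. Start from the outliers alone and insert the inliers one at a time. Each inlier is independent of the current optimizer, so it raises the optimal value by almost one. The penalty is monotone, so the final optimizer can realize this gain only by keeping most of the inliers.

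Outside a small subspace, the retained scatter has norm $O(\tau+N\sigma^2)$. The usual argument gives only $O(\tau/\alpha+N\sigma^2)$. Clustering in the subspace and iterating on folds of geometrically growing size yields Theorem 1. A cross-fitted tournament yields Theorem 2.

For the adaptive lower bounds, we construct data sets in which several overlapping subsets are each exactly i.i.d., around distant means. Details are in Section A. ∎

**Remarks:**

- **Dependence on $\delta$:** Expression (1), read with blocks of size one ($Q=N$), is the adaptive minimax rate. In particular, its factor $1/\delta$ is optimal for adaptive outliers and can be removed entirely for oblivious ones. Together with the known low-contamination rates, this answers the question of Lerasle et al. (2019) for the mean embedding.
- **Dependence on $N$:** In $\mathbb R^d$ with $\Sigma\preceq I$, LODE reaches error $O(\alpha^{-1/2})$ from $O(d+1/\alpha)$ samples. For $d\gg1/\alpha$, adaptive outliers force $\Omega(d/\alpha)$ samples with lists of size $O(1/\alpha)$.
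- **Dependence on $\Sigma$:** If $\tau\ge N\sigma^2$, LODE matches the oracle rate $\sqrt{\tau/n}$, however small $\alpha$ is. Against adaptive outliers with $n\le\sqrt N$, no list of size $O(1/\alpha)$ improves on the accuracy of a single inlier by more than a constant factor.
- **List size:** Polynomially longer lists do not close the gap. Suppose $\tau\ge N\sigma^2$, $n\ge1/\alpha$ and $\alpha$ is small. Part (iii), with $q$ a large constant, shows that the oracle rate requires $L\ge\exp(\Omega(\ln^2(1/\alpha)))$ in the adaptive model.
- **MMD:** By the triangle inequality, $\|\hat\mu_{\mathbb P}-\hat\mu_{\mathbb Q}\|$ estimates $\operatorname{MMD}(\mathbb P,\mathbb Q)$ within the sum of the two bounds of Theorem 2. We do not claim that this is optimal.
- **Limitations:** Unlike MONK, our estimators use the bounds $\sigma^2$ and $\tau$. The constants are not optimized. A particular kernel may admit better rates than the linear one.

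## 4 Computing the LODE Estimator

LODE uses two subroutines, each acting on points $y_1,\dots,y_M\in\mathcal H$.

**Subspace$(\theta,\gamma)$.** The parameters are $\theta>0$ and $\gamma\in(0,1]$. Define the convex increasing function $\phi$ on $[0,\infty)$ by
$$\phi(0)=0,\qquad\phi'(s)=\frac1{\max\{1-s,\gamma\}}.$$
Thus $\phi(s)=-\ln(1-s)$ for $s\le1-\gamma$, and $\phi$ is affine afterwards. For $w\in[0,1]^M$ put
$$S_w=\frac1\theta\sum_{i\le M}w_i\,y_i\otimes y_i,\qquad \Psi(w)=\sum_{i\le M}w_i-\operatorname{Tr}\phi(S_w).\tag{2}$$
Find $w$ with $\Psi(w)\ge\max\Psi-1/4$. Return the span $W$ of the eigenvectors of $S_w$ with eigenvalue at least $2$.

**Cluster$(v,h)$.** Call a point *dense* if at least $h$ of the points lie within distance $4\sqrt v$ of it. Return a maximal set of dense points whose pairwise distances exceed $8\sqrt v$.

> **Algorithm 1 (LODE).** If $n<2^{16}$, return $\{0\}$. Otherwise set
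> $$\Theta=\tau+N\sigma^2,\qquad J=\lfloor\log_2n\rfloor-15,\qquad p_0=\tfrac1{4(J+1)}.$$
> 1. Assign each index independently to at most one fold. Each of $F_0,\dots,F_J$ has probability $p_0$. For $j\in[J]$, the fold $F'_j$ has probability $p_0+2^{j-J-2}$.
> 2. Let $\mathcal L_0$ be the output of Cluster$(\tau,p_0n/4)$ on $(z_i)_{i\in F_0}$.
> 3. For $j=1,\dots,J$:
>    - Let $V_j=\operatorname{span}\mathcal L_{j-1}$.
>    - Let $W_j$ be the output of Subspace$(2^{16}\Theta,2^{1-j})$ on $(\Pi^\perp_{V_j}z_i)_{i\in F_j'}$, and set $U_j=V_j\oplus W_j$.
>    - Let $\mathcal L_j$ be the output of Cluster$(\sigma^2\dim U_j,p_0n/4)$ on $(\Pi_{U_j}z_i)_{i\in F_j}$.
> 4. Return $\mathcal L_J$, truncated to at most $8/\alpha$ points.

> **Algorithm 2 (Resampled LODE).** Set $\hat\sigma^2=192(\sigma^2+\tau/n)$. Draw $N^2$ points uniformly with replacement from the data. Run LODE on them with parameters $(\lceil nN/2\rceil,\hat\sigma^2,n\hat\sigma^2)$.

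> **Algorithm 3 (Cross-fitted tournament).** Set $\rho=C\sqrt{\sigma^2+\tau/N}$, with $C$ large enough.
> 1. Split $[N]$ into $H_1,H_2$ by fair coins. Run Algorithm 2 on each part with inlier count $\lceil n/4\rceil$, obtaining lists $\mathcal M_1,\mathcal M_2$.
> 2. The *candidates* are the pairs $a=(a_1,a_2)\in\mathcal M_1\times\mathcal M_2$ with $\|a_1-a_2\|\le2\rho$. If there are none, return $0$.
> 3. For $k=1,2$, an index $i\notin H_k$ votes for $a$ against $b$ if $\|z_i-a_k\|<\|z_i-b_k\|$. Say that $a$ *beats* $b$ if it receives more than $N/2$ votes.
> 4. Choose $a$ minimizing $\max\{\|a_1-b_1\|:a\text{ does not beat }b\}$, and return $a_1$.

All vectors lie in the span of the data, so a factorization of the Gram matrix reduces the computations to $\mathbb R^N$. The function $\Psi$ is concave, with $\partial_i\Psi=1-\langle y_i,\phi'(S_w)y_i\rangle/\theta$. The ellipsoid method therefore solves (2) to the required accuracy. The total number of arithmetic operations and eigendecompositions is polynomial in $N$ and $\ln(2+\max_iK(x_i,x_i)/\tau)$.

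## 5 Illustrations

**Illustration-1 (mixtures).** Let the data be i.i.d. from an arbitrary mixture. Consider all components that have weight at least $\alpha$ and satisfy our covariance bounds, and assume $\alpha N\ge C\ln^2(2/\alpha)$. For each such component, the rest of the sample is an oblivious contamination. Apply Theorem 1 with $n=\lceil\alpha N/2\rceil$ and take a union bound. With probability at least $3/4$, a single list of at most $16/\alpha$ points approximates all their embeddings within $C\sqrt{\sigma^2/\alpha+\tau/(\alpha N)}$. No separation between the components is assumed.

**Illustration-2 (a community in an arbitrary graph).** Consider a directed graph on $[N]$ and parameters $a>b$. Each $i\in G$ independently sends an edge to $j$ with probability $a/N$ if $j\in G$, and $b/N$ otherwise. The remaining rows of the adjacency matrix are arbitrary, but independent of the rows in $G$.

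The rows in $G$ are i.i.d., and we may take $\sigma^2=a/N$ and $\tau=a$. Theorem 1 gives squared error $Ca/n$. Thresholding coordinates at $(a+b)/(2N)$ produces at most $8/\alpha$ sets, one of which satisfies
$$\frac{|\hat G\triangle G|}{|G|}\le\frac{Ca}{\alpha^2(a-b)^2}.$$
Recovery therefore starts at the Kesten–Stigum scale $(a-b)^2/a\asymp\alpha^{-2}$. For adaptive rows, the efficient method of Charikar et al. (2017) needs $\alpha^{-3}\ln(2/\alpha)$, and the inefficient method of Steinhardt et al. (2018) needs $\alpha^{-2}\ln(2/\alpha)$.

# Supplement

Section A proves the theorems, using the technical lemmas of Section B and the known results stated in Section C. We write $\mu=\mu_{\mathbb P}$.

## A Proofs of Theorems 1–3

### A.1 Proof of Theorem 1

For $n<2^{16}$ the probability bound is vacuous when $C$ is large, so assume $n\ge2^{16}$.

**Step-1 (folds).** The fold probabilities sum to at most $1$, and each is at least $p_0$. By Chernoff's bounds, outside an event of probability $C(J+1)e^{-cp_0n}$, every fold of probability $p$ contains at least $pn/2$ inliers and at most $2pN$ points.

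Condition on such an assignment and on all the outliers. Since the outliers are oblivious, the inliers remain i.i.d. Those in a given fold are independent of everything computed from earlier folds.

Because $n\ge2^{J+15}$, the fold $F'_j$ has $n_j\ge2^{j-J-3}n\ge2^{j+12}$ inliers. By Lemma 7, each $\mathcal L_j$ has at most $2p_0N/(p_0n/4)=8/\alpha$ points, so no truncation occurs.

**Step-2 (induction).** Put $E_j=2^{10-j}\Theta$. We show that $\operatorname{dist}(\mu,\mathcal L_j)^2\le E_j$ for all $j$. For $j=0$, Lemma 7 gives the bound $100\tau\le E_0$.

Assume the claim for $j-1$, and condition on the folds used so far. The projected inliers of $F'_j$ have mean $\nu=\Pi^\perp_{V_j}\mu$, with $\|\nu\|^2\le E_{j-1}$. Their covariance has norm at most $\sigma^2$ and trace at most $\tau$. For $\theta=2^{16}\Theta$ and $\gamma=2^{1-j}$ we have $\theta\ge64\Theta$ and $\gamma\theta=64E_{j-1}$. Lemma 6 therefore gives
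$$\operatorname{dist}(\mu,U_j)^2=\operatorname{dist}(\nu,W_j)^2\le\frac{32\theta}{n_j}\le\frac{E_j}2 .$$

By Lemma 4(c), $\dim U_j\le2^{1-j}N+8N/n\le3\cdot2^{-j}N$. Now condition also on $F_j'$. The projected inliers of $F_j$ have mean $\Pi_{U_j}\mu$ and total variance at most $\sigma^2\dim U_j$. By Lemma 7, some $a\in\mathcal L_j\subset U_j$ satisfies
$$\|a-\Pi_{U_j}\mu\|^2\le100\,\sigma^2\dim U_j\le300\cdot2^{-j}\Theta\le\frac{E_j}2 .$$
Pythagoras' theorem gives $\|a-\mu\|^2\le E_j$.

**Step-3 (conclusion).** Each application of Lemma 6 or 7 fails with conditional probability at most $2e^{-p_0n/64}$. The total failure probability is at most $C(J+1)e^{-cn/(J+1)}$, which is at most $Ce^{-cn/\ln n}$ after adjusting the constants. Since $2^J>2^{-16}n$,
$$E_J\le2^{26}\,\frac{\Theta}{n}=2^{26}\Big(\frac{\sigma^2}\alpha+\frac\tau n\Big).\qquad∎$$

### A.2 Proof of Theorem 2

**Step-1 (a good candidate).** With probability at least $1-Ce^{-cn}$, each $H_k$ contains at least $n/4\ge N/8$ inliers. Lemma 8 then applies in both models. With probability at least $1-Ce^{-cn}$, each $\mathcal M_k$ has at most $128$ points, one of which, $a_k^*$, is within $\rho$ of $\mu$. Hence $a^*=(a_1^*,a_2^*)$ is a candidate.

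**Step-2 (reduction to a counting event).** Let $\xi_i=z_i-\mu$ for $i\in G$. Let $\mathcal D_k$ be the set of normalized differences of distinct points of $\mathcal M_k$. Suppose that, for some $t>0$,
$$\big|\{i\in G\setminus H_k:\langle\xi_i,e\rangle>t\}\big|<m/4\quad\text{for }k=1,2\text{ and all }e\in\mathcal D_k.\tag{3}$$

Let $b$ be a candidate with $\|a_1^*-b_1\|>8\rho+2t$. Then $\|a^*_k-b_k\|>4\rho+2t$ for both $k$. Let $e$ be the unit vector from $a_k^*$ to $b_k$. An inlier $i\notin H_k$ that does not vote for $a^*$ satisfies $\langle z_i-a_k^*,e\rangle>2\rho+t$, and hence $\langle\xi_i,e\rangle>t$. By (3), $a^*$ receives more than $n-m/2=N/2$ votes, so it beats $b$.

The criterion in step 4 of Algorithm 3 is therefore at most $8\rho+2t$ at $a^*$, and also at the selected candidate $a$. If $\|a_1-a_1^*\|$ exceeded this value, each of $a$ and $a^*$ would beat the other, which is impossible. Thus
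$$\|\hat\mu-\mu\|\le9\rho+2t.\tag{4}$$

**Step-3 (oblivious outliers).** Take $t=16\sigma\sqrt{n/m}$. Given the split, $\mathcal D_k$ is independent of the inliers outside $H_k$. By Chebyshev's inequality, each count in (3) has conditional mean at most $m/256$. By Lemma 10(a), it reaches $m/4$ with probability at most $e^{-m/4}$. A union bound over at most $2\cdot128^2$ directions proves (3).

**Step-4 (adaptive outliers).** We adapt the empirical process argument of Lerasle et al. (2019). Take $t=16\sigma\sqrt{n/m}+256\sqrt{n\tau}/m$, and set
$$\psi(u)=\min\{1,(2u-1)_+\},\qquad Z=\sup_{\|e\|\le1}\sum_{i\in G}\psi\big(\langle\xi_i,e\rangle/t\big).$$
Every count in (3) is at most $Z$. The function $\psi$ is $2$-Lipschitz and vanishes on $(-\infty,1/2]$. Chebyshev's inequality and Lemma 10(b) give
$$\mathbb EZ\le\frac{4n\sigma^2}{t^2}+\frac{4\sqrt{n\tau}}{t}\le\frac m{32}.$$
By separability, the supremum may be taken over a countable set. Lemma 10(a) then gives $\Pr(Z\ge m/4)\le(e/8)^{m/4}\le e^{-m/4}$.

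In both cases, substituting $n\le N$ and $m=2\delta N\le n$ into (4) finishes the proof. ∎

### A.3 Proof of Theorem 3

The upper bounds in (i) are Theorem 2. Those in (ii) follow from Theorem 1, Lemma 8, and Lemma 7 applied to the whole sample with $v=\tau$ and $h=n/2$.

For the lower bounds, put $d=\lfloor\tau/\sigma^2\rfloor$, so that $d\sigma^2\ge\tau/2$. It suffices to exhibit a random instance on which every estimator succeeds with probability less than $3/4$. It also suffices to bound each term of a sum separately.

**Step-1 (the oracle term).** Draw $\mu\sim\mathcal N(0,\sigma^2I_d)$, take $\mathbb P=\mathcal N(\mu,\sigma^2I_d)$, and put the outliers at $0$. The posterior of $\mu$ is Gaussian with covariance $\sigma^2I_d/(n+1)$. By Lemma 10(c), any ball of squared radius $d\sigma^2/(100(n+1))$ has posterior mass at most $6^{-d}$. Hence
$$R_{\rm ob}(L)^2\ge c\,\tau/n\quad\text{whenever }d\ge\ln(2L).\tag{5}$$
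This condition always holds for $L=1$.

**Step-2 (part (i), oblivious).** Since $\delta\le1/4$, we have $m/n\le2/3$. Put $p=5m/(4n)\le5/6$. Since $m\ge C$, a variable $T\sim\operatorname{Bin}(n,p)$ lies in $[m,2m]$ with probability at least $0.99$. In this step and the next, the points are presented in uniformly random order.

On $\mathbb R$, let $\mathbb P_\pm$ put mass $p$ at $0$ and mass $1-p$ at $\pm\sigma/\sqrt p$. Both variances are at most $\sigma^2$. Let $T$ count the inliers at $0$, and let $T'$ be an independent copy of $T$. If $T'\ge m$, place $n-T'$ outliers at $\mp\sigma/\sqrt p$ and the remaining $T'-m$ at $0$. Otherwise place all outliers at $0$.

On the event $\{T,T'\ge m\}$, the data have the same law for both signs. The two means are at distance at least $\sigma/(3\sqrt p)$. Hence $R_{\rm ob}(1)^2\ge c\sigma^2/\delta$.

**Step-3 (part (i), adaptive).** Draw $\mu\sim\mathcal N(0,\sigma^2I_d/p)$. Let an inlier equal $\mu$ with probability $1-p$, and let it have law $\mathcal N(\mu,\sigma^2I_d/p)$ otherwise. Given $\mu$, its covariance is $\sigma^2I_d$.

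Let $T$ be the number of inliers of the second type. Given only these $T$ points, $\mu$ is Gaussian with covariance $\sigma^2I_d/(p(T+1))$. The adversary draws $\mu'$ independently from this conditional law. If $T\ge m$, it places $n-T$ outliers at $\mu'$ and $T-m$ at $0$. Otherwise it places all outliers at $0$.

On $\{m\le T\le2m\}$, swapping $\mu$ and $\mu'$ preserves both their joint law with the $T$ points and the observed multiset. On this event, Lemma 10(c) shows that, with conditional probability at least $5/6$,
$$\|\mu-\mu'\|^2>\frac{2d\sigma^2}{100\,p\,(2m+1)}\ge\frac{c\,\tau}{\delta^2N}.$$
Any estimator therefore errs by at least half this distance with probability at least $\frac12\cdot0.99\cdot\frac56>\frac14$. Together with (5) and Step 2, this proves (i).

**Step-4 (part (ii), oblivious).** The $\sigma^2/\alpha$ term is due to Diakonikolas et al. (2018). We give a version that respects the trace constraint.

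Let $\beta=3\alpha/2\le3/4$ and $u^2=\min\{\sigma^2,\tau/(2L)\}/\beta$. Draw $N$ vectors in $\mathbb R^{2L}$ with i.i.d. coordinates, equal to $u$ with probability $\beta$ and to $0$ otherwise. Let $\mathbb P_a$ be the law of such a vector given that coordinate $a$ equals $u$. These $2L$ laws satisfy the covariance bounds, and their means are at pairwise distance at least $u/3$.

A list of size $L$ is within $u/7$ of at most $L$ of the means. Hence, for some $a$, it is within $u/7$ of the mean of $\mathbb P_a$ with probability at most $1/2$.

With probability at least $1-e^{-n/12}$, at least $n$ of the vectors have coordinate $a$ equal to $u$. Given their indices, the data form an oblivious instance for $\mathbb P_a$. Since $n\ge C$,
$$R_{\rm ob}(L)^2\ge\frac c\kappa\min\{\tau,\sigma^2/\alpha\}.\tag{6}$$

If $d<\ln(40L^2)$, then $\tau\le C\kappa\sigma^2/\alpha$, and (6) already proves both lower bounds in (ii). Otherwise, (5) and (6) prove the oblivious one. We assume $d\ge\ln(40L^2)$ from now on.

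**Step-5 (part (ii), adaptive).** Put $g=\lceil8\kappa\rceil$ and $x=\min\{n,N/(2n)\}$. It remains to show that $R_{\rm ad}(L)^2\ge c_\kappa\tau x/n$. If $x<8(g+1)$, this follows from (5). Otherwise, choose a prime $q\in[x/2,x]$, so that $q\ge4(g+1)$. Set $k=\lceil n/q\rceil\le2n/q$.

Replace each point of $\mathbb F_q^2$ by a *cell* of $k$ vertices. Consider the $gq$ lines with slopes $0,\dots,g-1$. Two vertices, equal or not, are adjacent if they lie on one of these lines. The adjacency matrix satisfies
$$A=\sum_{\text{lines }\ell}\mathbf 1_\ell\mathbf 1_\ell^\top-(g-1)\sum_{\text{cells }s}\mathbf 1_s\mathbf 1_s^\top\succeq-\frac{2gn}{q}\,I .$$

Each line is a clique with at least $n$ vertices. Two distinct lines share at most one cell, and a cell outside a line is adjacent to at most $g$ of its cells. The fraction of adjacent pairs between two distinct lines is thus at most $(g+1)/q\le1/4$.

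This graph has $q^2k\le2nq\le N$ vertices. Take $\lfloor N/(2nq)\rfloor\ge N/(4nq)$ disjoint copies. Together they have at most $N$ vertices and at least $g/(4\alpha)\ge2L$ lines. Lemma 9 with $\lambda=2gn/q\le n$ gives the claim.

**Step-6 (part (iii)).** Use the quadric of Lemma 11. Each generator has $u$ points, where $q^{r-1}\le u\le2q^{r-1}\le n$. Replace each point by $k=\lceil n/u\rceil\le2n/u$ vertices. Two vertices are adjacent if their points are equal or collinear.

There are at most $2n(q^{r-1}+1)\le N$ vertices, and $A\succeq-kq^{r-2}I\succeq-(2n/q)I$. The generators give at least $2L$ cliques of size at least $n$.

A proper subspace contains less than a fraction $1/q$ of the points of a generator. The fraction of adjacent pairs between two distinct generators is therefore at most $2/q\le1/4$. Lemma 9 with $\lambda=2n/q$ completes the proof. ∎

## B Technical Lemmas

We use the fact that $0\preceq S\preceq S'$ implies $\operatorname{Tr}\phi(S)\le\operatorname{Tr}\phi(S')$ for finite-rank operators. It follows from the monotonicity of eigenvalues.

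**Lemma 4 (The log-determinant program).** *In the setting of (2), the following hold.*

*(a) If $w$ maximizes $\Psi$, then $0\preceq\phi'(S_w)-I$ and $\operatorname{Tr}(\phi'(S_w)-I)\le M$.*

*(b) If $S\succeq0$ has finite rank and $\ell=\langle y,\phi'(S)y\rangle\le1/4$, then $\operatorname{Tr}\phi(S+y\otimes y)\le\operatorname{Tr}\phi(S)+4\ell$.*

*(c) The output of Subspace has dimension at most $\gamma M$.*

*Proof.* (a) The function $t\mapsto\Psi(tw)$ on $[0,1]$ is maximal at $t=1$. Its derivative there is nonnegative, so $\operatorname{Tr}(S_w\phi'(S_w))\le\sum_iw_i\le M$. Now use the inequality $0\le\phi'(s)-1\le s\phi'(s)$, valid for all $s\ge0$.

(b) Work in a finite-dimensional space containing $y$ and the range of $S$. Split it into the spectral subspace of $S$ for $[0,1-\gamma]$ and its orthogonal complement. Write $S=S_0\oplus S_1$ and $y=y^{(0)}+y^{(1)}$ accordingly. Then $\ell=\ell_0+\ell_1$, where
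$$\ell_0=\langle y^{(0)},(I-S_0)^{-1}y^{(0)}\rangle,\qquad\ell_1=\|y^{(1)}\|^2/\gamma .$$
Since $y\otimes y\preceq2y^{(0)}\otimes y^{(0)}+2y^{(1)}\otimes y^{(1)}$, we may treat the two blocks separately.

On the second block $\phi$ is affine with slope $1/\gamma$, so the increase is $2\ell_1$. On the first block, $2\ell_0\le1/2$ implies $S_0+2y^{(0)}\otimes y^{(0)}\prec I$. We have $\phi(s)\le-\ln(1-s)$ on $[0,1)$, with equality on the spectrum of $S_0$. By the matrix determinant lemma, the increase is at most $-\ln(1-2\ell_0)\le4\ell_0$.

(c) We may assume $M\ge1$. For $s\ge2$, we have $\phi(s)-\phi(s/2)=s/(2\gamma)\ge1/\gamma$. Therefore
$$\tfrac14\ge\Psi(w/2)-\Psi(w)\ge-\tfrac M2+\frac{\dim W}{\gamma}.\qquad∎$$

**Lemma 5 (Independent points are retained).** *Let $y_1,\dots,y_n$ be i.i.d. with mean $\nu$ and covariance $\Sigma$. Let $y_{n+1},\dots,y_M$ be fixed. Assume*
$$\theta\ge64\big(\operatorname{Tr}\Sigma+M\|\Sigma\|\big),\qquad\gamma\theta\ge64\|\nu\|^2.\tag{7}$$
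*Each of the following statements holds with probability at least $1-e^{-n/32}$.*

*(a) For all $\varepsilon\ge0$, every $w$ with $\Psi(w)\ge\max\Psi-\varepsilon$ satisfies $\sum_{i\le n}w_i\ge3n/4-\varepsilon$.*

*(b) There is $w'\in[0,1]^n$ with $\sum_iw'_i\ge3n/4$ and $\sum_iw'_i(y_i-\nu)\otimes(y_i-\nu)\preceq2\theta I$.*

*Part (b) requires only $\theta\ge64(\operatorname{Tr}\Sigma+n\|\Sigma\|)$.*

*Proof.* (a) For $0\le i\le n$, let $\Psi_i^*$ be the optimal value of (2) for the fixed points together with $y_1,\dots,y_i$. Let $S^{(i)}$ be the operator $S_w$ at the maximizer of least Euclidean norm. Set
$$\ell_i=\langle y_i,\phi'(S^{(i-1)})y_i\rangle/\theta .$$

Extend the $(i-1)$-th maximizer by giving $y_i$ weight $1$ if $\ell_i\le1/4$, and weight $0$ otherwise. By Lemma 4(b),
$$\Psi_i^*\ge\Psi^*_{i-1}+1-\min\{1,4\ell_i\}.$$

The point $y_i$ is independent of $y_1,\dots,y_{i-1}$, which determine $S^{(i-1)}$. Lemma 4(a), the bound $\phi'\le1/\gamma$ and (7) yield
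$$\mathbb E[\ell_i\mid y_1,\dots,y_{i-1}]\le\frac{\operatorname{Tr}\Sigma+M\|\Sigma\|}{\theta}+\frac{\|\nu\|^2}{\gamma\theta}\le\frac1{32}.$$
The variables $\min\{1,4\ell_i\}$ thus lie in $[0,1]$ and have conditional means at most $1/8$. By the Azuma–Hoeffding inequality, their sum is at most $n/4$ with probability at least $1-e^{-n/32}$. On this event, $\Psi_n^*\ge\Psi_0^*+3n/4$.

For any $w$, setting $w_1,\dots,w_n$ to zero can only decrease the penalty. Hence $\Psi(w)\le\Psi_0^*+\sum_{i\le n}w_i$, and (a) follows.

(b) Apply (a) to the centered points alone, with $\gamma=1/(2n)$, and let $w'$ be an exact maximizer. By Lemma 4(c), $S_{w'}$ has no eigenvalue in $[2,\infty)$. ∎

**Lemma 6 (Subspace).** *Under the assumptions of Lemma 5 with $n\ge1$, the output $W$ of Subspace$(\theta,\gamma)$ satisfies $\operatorname{dist}(\nu,W)^2\le32\theta/n$ with probability at least $1-2e^{-n/32}$.*

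*Proof.* Assume both conclusions of Lemma 5, and let $w$ be the computed weights. Then $\sum_{i\le n}w_i\ge n/2$. The weights $u_i=\min\{w_i,w'_i\}$ therefore satisfy $\sum_{i\le n}u_i\ge n/4$.

If $\nu\notin W$, let $e$ be the unit vector along $\Pi_W^\perp\nu$. Then $\langle e,\nu\rangle=\operatorname{dist}(\nu,W)$ and $\langle e,S_we\rangle\le2$. By Minkowski's inequality,
$$\sqrt{\frac n4}\,\langle e,\nu\rangle\le\Big(\sum_{i\le n}u_i\langle e,y_i\rangle^2\Big)^{1/2}+\Big(\sum_{i\le n}u_i\langle e,y_i-\nu\rangle^2\Big)^{1/2}\le2\sqrt{2\theta}.\qquad∎$$

**Lemma 7 (Cluster).** *Cluster$(v,h)$ returns at most $M/h$ points. Suppose that $n\ge2h$ of the input points are i.i.d. with mean $\nu$ and $\mathbb E\|y-\nu\|^2\le v$, the others being arbitrary. With probability at least $1-e^{-n/8}$, some returned point is within $10\sqrt v$ of $\nu$.*

*Proof.* The balls of radius $4\sqrt v$ around the returned points are disjoint, and each contains at least $h$ input points. This proves the first claim.

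By Markov's and Hoeffding's inequalities, at least $n/2$ inliers are within $2\sqrt v$ of $\nu$ with the stated probability. Each of them is dense. By maximality, it lies within $8\sqrt v$ of a returned point. ∎

**Lemma 8 (Resampling).** *Algorithm 2 returns at most $16/\alpha$ points. Even for adaptive outliers, with probability at least $1-Ce^{-cn}$ one of them is within $C\sqrt{(\sigma^2+\tau/n)/\alpha}$ of $\mu$.*

*Proof.* We may assume $n\ge2$. Apply Lemma 5(b) to the inliers with $\theta=64(\tau+n\sigma^2)$, and condition on data for which it holds. Let $\hat{\mathbb P}$ be the distribution on the inliers with masses proportional to $w'$.

The second moment operator of $\hat{\mathbb P}$ about $\mu$ is at most $\frac{8\theta}{3n}I\preceq\hat\sigma^2I$. Its mean is therefore within $\hat\sigma$ of $\mu$. Its covariance has norm at most $\hat\sigma^2$ and rank at most $n$.

The uniform distribution on the data is a mixture that gives $\hat{\mathbb P}$ weight at least $3\alpha/4$. With probability at least $1-e^{-nN/24}$, at least $nN/2$ of the $N^2$ draws come from this component. Given the labels, the draws form an oblivious instance for $\hat{\mathbb P}$.

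Theorem 1 gives at most $16/\alpha$ points and error $C\hat\sigma/\sqrt\alpha$. Its failure probability is at most $Ce^{-cn}$, because $nN/2\ge n^2/2$. ∎

The last lemma hides the inliers among overlapping cliques. Steinhardt (2017) used overlapping cliques in a similar way for the semi-random planted clique problem.

**Lemma 9 (Overlapping cliques).** *Let $A$ be a symmetric $0/1$ matrix of order at most $N$, with $A\succeq-\lambda I$ for some $0<\lambda\le n$. Let $G_1,\dots,G_{2L}$ be index sets of size at least $n$ such that*

- *$A$ equals $1$ on each $G_a\times G_a$;*
- *for $a\ne b$, at most a quarter of the entries of $A$ on $G_a\times G_b$ equal $1$.*

*If $d=\lfloor\tau/\sigma^2\rfloor\ge\ln(40L^2)$, then $R_{\rm ad}(L)^2\ge\tau/(800\lambda)$ for the linear kernel.*

*Proof.* Let the data be the rows of a matrix with $d$ independent columns of law $\mathcal N(0,\sigma^2(I+A/\lambda))$. Pad with zero rows to reach $N$ points.

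The rows in $G_a$ have the same joint law as an i.i.d. sample from $\mathcal N(\mu_a,\sigma^2I_d)$ with prior $\mu_a\sim\mathcal N(0,\sigma^2I_d/\lambda)$. Draw $\mu_a$ from the corresponding posterior given these rows, conditionally independently over $a$.

Given $\mu_a$, the rows in $G_a$ are then exactly i.i.d. with mean $\mu_a$. Declare $n$ of them to be the inliers and all other rows to be outliers. The same data thus form an adaptive instance for every $a$.

Let $\bar z_a$ be the average of the rows in $G_a$. Then $\mu_a$ equals $\frac{|G_a|}{|G_a|+\lambda}\bar z_a$ plus independent Gaussian noise. Each coordinate of $\mu_a$ has variance $\sigma^2/\lambda$.

Fix $a\ne b$. Every element of $G_a\cap G_b$ is adjacent to all of $G_b$, so $|G_a\cap G_b|\le|G_a|/4$. In each coordinate,
$$\operatorname{Cov}(\mu_a,\mu_b)\le\operatorname{Cov}(\bar z_a,\bar z_b)\le\sigma^2\Big(\frac{|G_a\cap G_b|}{|G_a||G_b|}+\frac1{4\lambda}\Big)\le\frac{\sigma^2}{2\lambda}.$$
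Hence $\mu_a-\mu_b$ has i.i.d. centered Gaussian coordinates with variance at least $\sigma^2/\lambda$.

By Lemma 10(c), all squared pairwise distances exceed $d\sigma^2/(100\lambda)$, except with probability at most $2L^26^{-d}\le1/20$. On that event, $L$ balls of squared radius $d\sigma^2/(400\lambda)$ contain at most $L$ of the $2L$ means. The success probability, averaged over $a$, is at most $1/2+1/20<3/4$. ∎

## C External Lemmas

Besides the Chernoff and Azuma–Hoeffding inequalities, we use the following known results.

**Lemma 10 (Standard inequalities).**

*(a) Let $X_1,\dots,X_n$ be independent, and let $Z=\sup_f\sum_if(X_i)$ over a countable class of $[0,1]$-valued functions. Then $\Pr(Z\ge x)\le(e\,\mathbb EZ/x)^x$ for $x>\mathbb EZ$. This is the tail bound for self-bounding functions (Boucheron et al., 2013, Theorem 6.12).*

*(b) Let $\xi_1,\dots,\xi_n$ be i.i.d. and centered in $\mathcal H$, and let $g$ be $\Lambda$-Lipschitz with $g(0)=0$. Symmetrization and contraction (Boucheron et al., 2013, Chapter 11) give*
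$$\mathbb E\sup_{\|f\|\le1}\sum_{i\le n}\big[g(\langle\xi_i,f\rangle)-\mathbb Eg(\langle\xi_i,f\rangle)\big]\le2\Lambda\sqrt{n\,\mathbb E\|\xi_1\|^2}.$$

*(c) Every ball of radius $\sqrt d/10$ has $\mathcal N(0,I_d)$-measure at most $6^{-d}$. This follows from Anderson's inequality and the Chernoff bound $\Pr(\chi_d^2\le xd)\le(xe^{1-x})^{d/2}$ at $x=1/100$.*

**Lemma 11 (Hyperbolic quadrics; Brouwer & Van Maldeghem, 2022, Chapter 2).** *Let $r\ge2$ and $u=(q^r-1)/(q-1)$.*

- *The quadric $Q^+(2r-1,q)$ has $(q^{r-1}+1)u$ points.*
- *It has $\prod_{i=0}^{r-1}(q^i+1)$ generators, that is, maximal totally singular subspaces. Each contains $u$ points.*
- *A point outside a generator is collinear with exactly the points of one hyperplane of that generator.*
- *The collinearity graph, without loops, has smallest eigenvalue $-q^{r-2}-1$.*
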